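# Unused Weight Norm and the Modeling Error of ReLU Networks in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stability proofs for model predictive control (MPC) with neural network models require a modeling error of at most $\gamma|x|$, where $x$ is the deviation from the steady-state. This appears to demand ever more data near the steady-state. We show that the deciding quantity is instead the bound $M$ on the product of the Frobenius norms of the weights. We study the one-step prediction of a ReLU recurrent network, for which a smooth target $f$ has a least sufficient bound $M_f$. If $M_f\le M<M_f+2\gamma$, finitely many random samples force every fitted network to meet the requirement, with high probability. If $M>M_f+2\gamma$, no finite dataset does. The threshold follows from sharp bounds on the Lipschitz constant of the error. In particular, with $m$ samples and $d$ states and inputs in total, minimum-norm networks have uniform Jacobian error $O(h)$ and uniform value error $O(h^2)$, where $h=(\log m/m)^{1/d}$. Lyapunov-based MPC with such a model is exponentially stabilizing, with a single probability bound for all trajectories and all times.

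**Keywords:** generalization error; ReLU networks; weight decay; model predictive control; nonlinear systems

## 1. Introduction

Recurrent neural networks (RNNs) are a common choice of prediction model in MPC of nonlinear processes. To transfer stability from a model $F_{nn}$ to the process $\dot x=F(x,u)$, the analyses in [1,2] use the condition

$$|F(x,u)-F_{nn}(x,u)|\le\gamma|x|\quad\text{for all admissible }x,u. \tag{1}$$

In [1], Wu, Rincon, Gu and Christofides bound the mean squared generalization error of RNNs with bounded Frobenius norms, and seek to meet Equation (1) by increasing the sample size. Their required sample size diverges as $|x|\to0$, and their Remark 6 suggests that infinitely many samples may be needed. They therefore prove convergence to a neighborhood of the origin, with a probability that applies to one sampling period at a time. This raises the question answered here: *for which weight bounds does a finite dataset guarantee Equation (1) all the way to the origin?*

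Error bounds proportional to the state are available for kernel models [3]. In [4], learning bounds control the fraction of initial states at which a Lyapunov certificate fails. For norm-bounded ReLU networks, even uniform recovery of values is difficult. In [5], the optimal uniform error for such classes was shown to be of order $m^{-1/d}$, and in [6], an exponential lower bound was obtained for shallow networks without biases. Equation (1) asks for more, since it constrains a derivative.

Weight decay in a shallow ReLU network is known to minimize the total variation of a representing measure [7–10]. Qualitative convergence to minimum-norm interpolants was studied in [11], and an explicit local description in one dimension was given in [12]. To our knowledge, uniform convergence of the Jacobians has not been established in dimension two or higher. Neither has a uniform rate for values beyond the $O(h)$ that follows from Lipschitz continuity.

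In this work, we establish both, and find the exact threshold for Equation (1). Two earlier ideas enter the proofs. Testing a measure against an approximation of its sign comes from regularization theory and super-resolution [13,14]. Combining local linear exactness with random cancellation along hyperplanes comes from zonoid approximation [15]. Section 2 describes the systems and networks. Section 3 proves the error bounds and their sharpness. Section 4 derives the threshold and closed-loop stability, and Section 5 gives an example.

## 2. Preliminaries

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma(s)=\max(s,0)$. The total variation measure of a vector measure $\nu$ is $|\nu|$.

The unit sphere $\mathbb S\subset\mathbf R^{d+1}$ carries the uniform probability measure, and $B(\mathbf z,r)$ is the cap with center $\mathbf z$ and geodesic radius $r$. The norms $\|\cdot\|_q$, the Sobolev norms $\|\cdot\|_{H^\alpha}$ and the derivatives $\nabla^l$ are taken on $\mathbb S$. Sobolev bounds of fractional order are obtained from integer orders by interpolation. The Lipschitz constant $\operatorname{Lip}$ and the directional derivative $\partial_b$ of a function on $\mathbb S$ refer to its positively homogeneous extension of degree one.

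We fix a smooth even function $\chi$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and is nonincreasing on $[0,\infty)$. Positive constants $C,c,h_0$ may depend on the dimensions, the target $f$ and the order of differentiation. They never depend on the network, its width or the data.

### 2.2. Class of Systems

Consider

$$\dot x=F(x,u):=F_0(x)+G(x)u,\qquad x\in\mathbf R^n,\quad u\in\mathcal U\subset\mathbf R^k, \tag{2}$$

where $F_0(0)=0$ and $\mathcal U$ is compact. Put $d=n+k$.

**Assumption 1.** *The set $\Omega$ is a compact sublevel set of a $\mathcal C^2$ function $\mathcal V$ and has the origin in its interior. The maps $F_0,G$ are $\mathcal C^\infty$ near $\Omega$. There are a feedback $\Phi:\Omega\to\mathcal U$ and positive constants $c_1,\dots,c_5$ such that, on $\Omega$,*

$$c_1|x|^2\le\mathcal V\le c_2|x|^2,\quad \nabla\mathcal V\cdot F(x,\Phi(x))\le-c_3|x|^2,\quad|\nabla\mathcal V|\le c_4|x|,\quad|\Phi(x)|\le c_5|x|.$$

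### 2.3. Recurrent Neural Network Model

The RNN of [1], with ReLU activation, linear output and a held input $\mathbf x$, is

$$\mathbf h_t=\sigma(U\mathbf h_{t-1}+W\mathbf x),\qquad\mathbf y_t=V\mathbf h_t,\qquad\mathbf h_0=0.$$

The modeling error in Equation (56) of [1] is computed from the first output $\mathbf y_1$. The relevant hypothesis class is therefore

$$\mathcal H(M)=\{\hat f(\mathbf x)=V\sigma(W\mathbf x):\ \|V\|_F\|W\|_F\le M,\ \text{any finite width}\},$$

where $M$ is the constant in Theorem 1 of [1] at $t=1$.

Write $\hat f=\sum_jv_j\sigma(w_j\cdot\mathbf x)$, and call $\sum_j|v_j||w_j|$ the *cost* of this network. By the Cauchy–Schwarz inequality and rescaling of each neuron, $\mathcal H(M)$ consists exactly of the functions computed by networks of cost at most $M$. Each of them is $M$-Lipschitz.

These networks have no biases, so we evaluate them at $\mathbf x=(x,u,1)$. Let $\tilde F$ be a smooth, compactly supported function on $\mathbf R^d$ that equals $F$ on $\Omega\times\mathcal U$, for example $F$ times a cutoff. The training target is

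$$f(\xi,\xi_0)=|\xi_0|\,\tilde F(\xi/\xi_0),\qquad f(\xi,0)=0. \tag{3}$$

It is smooth and even on $\mathbb S$, and $f(x,u,1)=F(x,u)$ on $\Omega\times\mathcal U$.

**Assumption 2.** *The training inputs $\mathbf x_1,\dots,\mathbf x_m$ are independent and uniform on $\mathbb S$, with labels $f(\mathbf x_i)$.*

**Remark 1.** The induced density of $(x,u)$ is bounded above and below on $\Omega\times\mathcal U$, so the data are not concentrated near the origin. With a cutoff, each label is obtained from the difference quotient of one explicit Euler step. Labels outside the support of the cutoff are zero and require no simulation.

## 3. Modeling Error in the Lipschitz Norm

In this section, $d\ge1$, the target $f:\mathbb S\to\mathbf R^n$ is any smooth even map, and $e=\hat f-f$.

### 3.1. Preliminaries

For an even function $g$, define

$$\mathcal Tg(w)=\int\sigma(w\cdot\mathbf x)g(\mathbf x)\,d\mathbf x=\frac12\int|w\cdot\mathbf x|\,g(\mathbf x)\,d\mathbf x.$$

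**Lemma 1.** *The operator $\mathcal T$ is a bijection on smooth even functions. If $q=\mathcal Tg$, $|b|=1$ and $l\ge0$, then*

$$\|g\|_{H^l}\le C\|q\|_{H^{l+(d+3)/2}},\qquad\|(b\cdot\mathbf x)g\|_{H^l}\le C\|\partial_bq\|_{H^{l+(d+1)/2}}. \tag{4}$$

**Proof.** We use two classical Funk–Hecke computations ([16], Section 3.4). On spherical harmonics of even degree $j$, the kernel $|w\cdot\mathbf x|$ has a nonzero eigenvalue of modulus comparable to $(1+j)^{-(d+3)/2}$. On harmonics of odd degree $j$, the kernel $\operatorname{sgn}(w\cdot\mathbf x)$ has a nonzero eigenvalue of modulus comparable to $j^{-(d+1)/2}$.

The first fact gives bijectivity and the first inequality. The second fact gives the other inequality, because $(b\cdot\mathbf x)g$ is odd and

$$\partial_bq(w)=\frac12\int\operatorname{sgn}(w\cdot\mathbf x)(b\cdot\mathbf x)g(\mathbf x)\,d\mathbf x.\qquad\square$$

**Definition 1.** *Let $p=\mathcal T^{-1}f$ and $M_f=\int|p|$. For $M\ge M_f$, the **unused norm** is $\eta=M-M_f$.*

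To a network we associate the vector measures $\mu=\sum_j|w_j|v_j\delta_{w_j/|w_j|}$ and $\nu=\mu-p\,dw$. Then $|\mu|(\mathbb S)$ is at most the cost. For every smooth even $q$, Fubini's theorem gives

$$e(\mathbf x)=\int\sigma(w\cdot\mathbf x)\,d\nu(w),\qquad\int q\cdot d\nu=\int e\cdot\mathcal T^{-1}q. \tag{5}$$

**Lemma 2.** *Given any $m$ points, some network with cost at most $M_f$ and at most $nm+1$ neurons agrees with $f$ at those points. Moreover, $\inf_{\hat f\in\mathcal H(M)}\|e\|_2=0$ if and only if $M\ge M_f$.*

**Proof.** The vector $(f(\mathbf x_i))_i$ lies in $M_f$ times the convex hull of the compact set $\{(v\sigma(w\cdot\mathbf x_i))_i:|v|\le1,\ |w|=1\}$. Carathéodory's theorem gives the first claim. Applying it to increasingly fine nets shows that $M_f$ suffices for approximation.

Conversely, Equation (5) gives $\int q\cdot p\le M+\|e\|_2\|\mathcal T^{-1}q\|_2$ whenever $|q|\le1$. If the infimum is zero, taking the supremum over such smooth even $q$ yields $M_f\le M$. $\square$

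The main quantity in the proofs is the mass of the neurons whose kinks pass near a common point:

$$A(r)=\sup_{\mathbf z\in\mathbb S}|\nu|\{w:|w\cdot\mathbf z|\le r\}.$$

**Lemma 3.** *For $0<r\le1/2$ and $R\ge r$,*

$$\operatorname{Lip}(e)\le\tfrac12A(r)+C\min\{r^{-1}\|e\|_\infty,\ r^{-1-d/2}\|e\|_2\}, \tag{6}$$

$$A(R)\le C(R/r)A(r). \tag{7}$$

**Proof.** For almost every $\mathbf z\in\mathbb S$,

$$De(\mathbf z)=\int\mathbf 1\{w\cdot\mathbf z>0\}\,d\nu(w)\,w^T.$$

Convolve with a radial mollifier $\varphi_r$ of radius $r$ in $\mathbf R^{d+1}$. The indicator is unchanged when $|w\cdot\mathbf z|>r$. Otherwise it changes by at most $1/2$, by symmetry of the mollifier. Thus $De(\mathbf z)$ differs from $(e*D\varphi_r)(\mathbf z)$ by at most $A(r)/2$ in operator norm. By homogeneity, the latter matrix has norm at most $Cr^{-d-1}\int_{B(\mathbf z,2r)}|e|$. Since $De$ is homogeneous of degree zero, Equation (6) follows.

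For Equation (7), we may assume $R\le1$. If $|w\cdot\mathbf z|\le R$, the set $\{\mathbf x\in B(\mathbf z,4R):|w\cdot\mathbf x|\le r\}$ has measure at least $crR^{d-1}$. Integration against $|\nu|$ and Fubini's theorem give $crR^{d-1}A(R)\le CR^dA(r)$. $\square$

The next lemma expresses that a network with little unused norm cannot afford neurons that cancel each other.

**Lemma 4.** *For $0<s\le1$, there is a smooth even map $\phi_s:\mathbb S\to\mathbf R^n$ with*

$$|\phi_s|\le1,\qquad|\nabla^l\phi_s|\le C\max(s,|p|)^{-l}, \tag{8}$$

*such that every network of cost at most $M_f+\eta$ and every smooth even $\Psi:\mathbb S\to[0,1]$ satisfy*

$$\int\Psi\,d|\nu|\le\eta+Cs^2+2\int\Psi|p|+\left|\int(1-\Psi)\phi_s\cdot d\nu\right|. \tag{9}$$

**Proof.** Let $S_s$ be averaging on $\mathbb S$ with the normalized kernel $\chi(|w-w'|^2/s^2)$. Put $\phi_s=S_s(p/|p|)$, where $p/|p|=0$ at the zeros of $p$.

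Differentiating the kernel gives $|\nabla^l\phi_s|\le Cs^{-l}$. If $|p(w)|$ exceeds a sufficiently large multiple of $s$, then $|p|\ge|p(w)|/2$ on $B(w,4s)$. Since $S_s$ commutes with infinitesimal rotations, the derivatives can then be placed on $p/|p|$, which gives the bound $C|p(w)|^{-l}$. This proves Equation (8).

Taylor's formula and the symmetry of the kernel give $\|S_sp-p\|_\infty\le Cs^2$. As $S_s$ is self-adjoint, $\int\phi_s\cdot p\ge M_f-Cs^2$. Hence

$$\begin{aligned}\int\Psi\,d|\mu|&\le M_f+\eta-\int(1-\Psi)\phi_s\cdot d\mu\\&\le\eta+Cs^2+\int\Psi|p|-\int(1-\Psi)\phi_s\cdot d\nu.\end{aligned}$$

Now use $|\nu|\le|\mu|+|p|\,dw$. $\square$

### 3.2. Bound in Terms of the Generalization Error

The mean squared generalization error is $\|e\|_2^2$. The following deterministic inequality converts it into a bound on derivatives, regardless of how the network was trained.

**Theorem 1.** *For $\eta\ge0$, every $\hat f\in\mathcal H(M_f+\eta)$ with $\|e\|_2\le1$ satisfies*

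$$\operatorname{Lip}(e)\le\frac\eta2+C\|e\|_2^{2/(d+4)}. \tag{10}$$

**Proof.** Let $0<\rho\le1/2$. Apply Lemma 4 with $s=\sqrt\rho$ and $\Psi(w)=\chi(w\cdot\mathbf z/\rho)$. The support of $\Psi$ has measure at most $C\rho$, so

$$\int\Psi|p|\le C\rho,\qquad\|\phi_s\|_{H^\alpha}\le C\rho^{-\alpha/2},\qquad\|\Psi\phi_s\|_{H^\alpha}\le C\rho^{1/2-\alpha}.$$

For $\alpha=(d+3)/2$, both Sobolev norms are at most $C\rho^{-1-d/2}$. Equations (4), (5) and (9) give

$$A(\rho)\le\eta+C\rho+C\rho^{-1-d/2}\|e\|_2.$$

If $e\ne0$, insert this into Equation (6) with $r=\rho=\frac12\|e\|_2^{2/(d+4)}$. The case $e=0$ is trivial. $\square$

**Remark 2.** Theorem 1 also covers noisy labels. With bounded, conditionally centered noise, the excess squared risk equals $\|e\|_2^2$. For $M\ge M_f$, there is no approximation error by Lemma 2. Any excess risk bound for $\mathcal H(M)$ can therefore be substituted into Equation (10).

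### 3.3. Bound in Terms of the Sample Size

For exact labels, a local argument gives the sharp dependence on $m$. Let $0<\delta<1/3$ and

$$h=\left(\frac{\log(m/\delta)}m\right)^{1/d},\qquad N(g)=\sum_{l=0}^dh^l\|g\|_{H^l}.$$

We say that a network *fits the data* if $\max_i|e(\mathbf x_i)|\le h^{d+2}$.

**Lemma 5.** *Let Assumption 2 hold and let $h\le h_0$. Fix a family $\mathcal G$ of at most $h^{-d-1}$ smooth maps $\mathbb S\to\mathbf R^n$. With probability at least $1-\delta$, every network that fits the data satisfies*

$$\|e\|_\infty\le Ch\,(A(h)+h), \tag{11}$$

$$\left|\int e\cdot g\right|\le C(A(h)+h)\,h^{(d+1)/2}\Big(r^{1/2}N(g)+r^{-1/2}\sum_{i=1}^dN\big((b_i\cdot\mathbf x)g\big)\Big), \tag{12}$$

*for all $g\in\mathcal G$, $r\ge h$, $\mathbf z\in\mathbb S$ and orthonormal bases $b_1,\dots,b_d$ of $\mathbf z^\perp$.*

**Proof.** *Step 1: local interpolation.* A union bound over a net shows that, with probability at least $1-\delta/2$, every cap of radius $h'=Ch$ contains one of the first $\lfloor m/2\rfloor$ samples. Condition on these samples and on this event.

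Every $\mathbf x\in\mathbb S$ lies in the convex cone generated by those of these samples that belong to $B(\mathbf x,3h')$. Otherwise, an open hemisphere would contain $\mathbf x$ and none of them. Its intersection with $B(\mathbf x,3h')$ would then contain an empty cap of radius $h'$.

We can thus write $\mathbf x=\sum_ia_i(\mathbf x)\mathbf x_i$ with measurable weights $a_i\ge0$ supported on those samples. Taking the inner product with $\mathbf x$ gives $\sum_ia_i\le2$. Define

$$Ie(\mathbf x)=\sum_ia_i(\mathbf x)e(\mathbf x_i),\qquad R_w(\mathbf x)=\sigma(w\cdot\mathbf x)-\sum_ia_i(\mathbf x)\sigma(w\cdot\mathbf x_i).$$

A neuron is linear on any cap that its kink does not meet. Therefore

$$|R_w(\mathbf x)|\le Ch\,\mathbf 1\{|w\cdot\mathbf x|\le3h'\},\qquad|R_w-R_{w'}|\le3|w-w'|.$$

Also, $e-Ie=\int R_w\,d\nu(w)$ and $|Ie|\le2h^{d+2}$. Together with Equation (7), these facts prove Equation (11).

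*Step 2: random cancellation.* Let $\hat{\mathbb E}$ denote the average over the remaining samples. Set

$$Z_g(w)=\int R_wg-\hat{\mathbb E}[R_wg],\qquad g^*(\mathbf x)=\sup_{B(\mathbf x,h)}|g|,\qquad D_w=\{\mathbf x:|w\cdot\mathbf x|\le3h'+2h\}.$$

The definition of $g^*$ and the Sobolev inequality on caps of radius $2h$ give, respectively,

$$|g(\mathbf x)|\le Ch^{-d/2}\|g^*\|_{L^2(B(\mathbf x,h))},\qquad\|g^*\|_2\le CN(g). \tag{13}$$

Apply Bernstein's inequality to each coordinate of $Z_g(w)$, for $g\in\mathcal G$ and $w$ in an $h^{d+2}$-net. There are at most $m^C$ such variables. With probability at least $1-\delta/2$, all these pairs $(g,w)$ satisfy

$$|Z_g(w)|\le C\big(h^{d/2}\|R_wg\|_2+h^d\|R_wg\|_\infty\big).$$

Using Equation (13) and passing from the net to an arbitrary $w$, we obtain

$$|Z_g(w)|\le Ch^{1+d/2}\|g^*\|_{L^2(D_w)}+6h^{d+2}\|g\|_\infty.$$

Next,

$$\int Z_g\cdot d\nu=\int(e-Ie)\cdot g-\hat{\mathbb E}[(e-Ie)\cdot g].$$

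Since the network fits the data, this differs from $\int e\cdot g$ by at most $5h^{d+2}\|g\|_\infty$. Equations (7) and (13) give $|\nu|(\mathbb S)\le CA(h)/h$ and $\|g\|_\infty\le Ch^{-d/2}N(g)$. Consequently,

$$\left|\int e\cdot g\right|\le Ch^{1+d/2}\left(\int\|g^*\|_{L^2(D_w)}\,d|\nu|(w)+(A(h)+h)N(g)\right). \tag{14}$$

*Step 3: localization.* Let $\varrho(\mathbf x)=|\mathbf x-(\mathbf x\cdot\mathbf z)\mathbf z|$. Put $E_0=\{\varrho\le r\}$ and $E_j=\{2^{j-1}r<\varrho\le2^jr\}$ for $j\ge1$. If $D_w$ meets $E_j$, then $|w\cdot\mathbf z|\le C2^jr$. The Cauchy–Schwarz inequality, Fubini's theorem and Equation (7) yield

$$\begin{aligned}\int\|g^*\|_{L^2(D_w\cap E_j)}\,d|\nu|(w)&\le A(C2^jr)^{1/2}A(Ch)^{1/2}\|g^*\|_{L^2(E_j)}\\&\le CA(h)(2^jr/h)^{1/2}\|g^*\|_{L^2(E_j)}.\end{aligned}$$

The sum over $j$ is at most

$$CA(h)h^{-1/2}\big(r^{1/2}\|g^*\|_2+r^{-1/2}\|\varrho g^*\|_2\big).$$

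Finally, $\varrho g^*\le\sum_i((b_i\cdot\mathbf x)g)^*+hg^*$. Equations (13) and (14), with $r\ge h$, now give Equation (12). $\square$

**Theorem 2.** *Let Assumption 2 hold, $0\le\eta\le1$ and $h\le h_0$. With probability at least $1-\delta$, every $\hat f\in\mathcal H(M_f+\eta)$ that fits the data satisfies*

$$\operatorname{Lip}(e)\le\frac\eta2+C\big(h+\sqrt{\eta h}\big),\qquad\|e\|_\infty\le Ch(\eta+h). \tag{15}$$

**Proof.** We apply Lemma 4 to a band that widens where $|p|$ is small. This compensates for the rapid variation of $p/|p|$ there.

*Step 1: the band.* Put $K=K_0+\sqrt{\eta/h}$ and $\rho=Kh$, where the constant $K_0\ge2$ will be chosen in Step 3. Until then, no constant $C$ depends on $K$. Decreasing $h_0$ makes $\rho$ as small as needed.

Let $s_j=2^{-j}$, choose $J$ with $\sqrt\rho/2<s_J\le\sqrt\rho$, and set $\phi=\phi_{s_J}$. Define $\chi_0=1$, $\chi_{J+1}=0$, and $\chi_j=\chi(|p|/s_j)$ for $1\le j\le J$. The functions $\theta_j=\chi_j-\chi_{j+1}$, $0\le j\le J$, form a smooth even partition of unity. On the support of $\theta_j$, we have $|p|\le Cs_j$ and $\max(s_J,|p|)\ge s_j/2$. Equation (8) therefore gives

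$$|\nabla^l(\theta_j\phi)|\le Cs_j^{-l}. \tag{16}$$

Set $\rho_j=\rho s_j^{-3/4}$. Since $\rho_j/s_j\le4\rho^{1/8}$, we have $h\le\rho\le\rho_j\le s_j$. For each $\mathbf z$ in a fixed $h$-net of size at most $Ch^{-d}$, define

$$\Psi=\sum_{j=0}^J\theta_j\,\chi(w\cdot\mathbf z/\rho_j),\qquad q_j=\theta_j\phi\,\chi(w\cdot\mathbf z/\rho_j).$$

Then $0\le\Psi\le1$, and $\Psi=1$ on $\{|w\cdot\mathbf z|\le\rho\}$. Moreover,

$$(1-\Psi)\phi=\phi-\sum_jq_j,\qquad\int\Psi|p|\le C\sum_js_j\rho_j\le C\rho. \tag{17}$$

Let $\mathcal G$ consist of $\mathcal T^{-1}\phi$ and all the functions $g_j=\mathcal T^{-1}q_j$. This deterministic family has at most $Ch^{-d}\log(1/h)\le h^{-d-1}$ members. We work on the event of Lemma 5.

*Step 2: estimates for the test functions.* The support of $q_j$ has measure at most $C\rho_j$. Hence $\|q_j\|_{H^\alpha}\le C\rho_j^{1/2-\alpha}$.

For a unit vector $b\perp\mathbf z$, the derivative of $\chi(w\cdot\mathbf z/(|w|\rho_j))$ in direction $b$, evaluated on $\mathbb S$, is

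$$-(b\cdot w)\,\tau\chi'(\tau),\qquad\tau=w\cdot\mathbf z/\rho_j.$$

No factor $1/\rho_j$ appears. Together with Equation (16), this gives $\|\partial_bq_j\|_{H^\alpha}\le Cs_j^{-1}\rho_j^{1/2-\alpha}$. By Lemma 1 and $h\le\rho_j$,

$$N(g_j)\le C\rho_j^{-1-d/2},\qquad N\big((b\cdot\mathbf x)g_j\big)\le Cs_j^{-1}\rho_j^{-d/2}.$$

Use Equations (5) and (12) with $r=\rho_j/s_j$. Since $d\ge1$,

$$\left|\int q_j\cdot d\nu\right|\le C(A(h)+h)\,s_j^{-1/2}(h/\rho_j)^{(d+1)/2}\le\frac CK(A(h)+h)\,s_j^{1/4}. \tag{18}$$

Similarly, $N(\mathcal T^{-1}\phi)\le C\rho^{-(d+3)/4}\le C\rho^{-(d+1)/2}$. Multiplication by $b\cdot\mathbf x$ is bounded in the norm $N$, so Equation (12) with $r=1$ gives

$$\left|\int\phi\cdot d\nu\right|\le\frac CK(A(h)+h). \tag{19}$$

*Step 3: absorption.* Substitute Equations (17)–(19) into Equation (9), and pass from the net to all centers. This gives

$$A((K-1)h)\le\eta+CKh+\frac CKA(h).$$

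Since $A(h)\le A((K-1)h)<\infty$, a sufficiently large $K_0$ allows the last term to be absorbed into the left side. Thus

$$A((K-1)h)\le\eta+C(\eta/K+Kh)\le\eta+C\big(h+\sqrt{\eta h}\big).$$

Equation (11) now gives the bound on $\|e\|_\infty$. Equation (6) with $r=(K-1)h$ gives the bound on $\operatorname{Lip}(e)$. $\square$

**Remark 3.** The case $\eta=0$ can be reached without knowing $M_f$. Suppose that the width is at least $nm+1$. By Lemma 2, every interpolant minimizing $\|V\|_F\|W\|_F$ belongs to $\mathcal H(M_f)$. The weight decay objective

$$\sum_i|e(\mathbf x_i)|^2+\frac\lambda2\big(\|V\|_F^2+\|W\|_F^2\big),\qquad\lambda>0,$$

has minimum at most $\lambda M_f$. Its global minimizers therefore also belong to $\mathcal H(M_f)$, and they fit the data when $\lambda M_f\le h^{2d+4}$. All these networks have Jacobian error $O(h)$ and value error $O(h^2)$, which are the orders of piecewise linear finite elements on a mesh of size $h$.

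### 3.4. Sharpness

**Theorem 3.** *Let $\mathbf a_\tau=(\tau,0,\dots,0,1)$.*

*(i) For every finite dataset, every $\eta>0$ and every small $\tau>0$, there is an exact interpolant in $\mathcal H(M_f+\eta)$ with*

$$|e(\mathbf a_\tau)-e(\mathbf a_0)|=\big(\eta/2+O(\tau)\big)\tau.$$

*The implied constant may depend on the dataset and on $\eta$.*

*(ii) Let Assumption 2 hold and fix $\delta$. With probability tending to one as $m\to\infty$, for every $\eta\ge0$ some exact interpolant in $\mathcal H(M_f+\eta)$ has $\|e\|_\infty\ge ch\eta$. If $n=1$ and $p>0$, as for $f(\mathbf x)=|\mathbf x|$, then also some exact interpolant in $\mathcal H(M_f)$ has $\|e\|_\infty\ge ch^2$ and $\operatorname{Lip}(e)\ge ch$.*

*(iii) If $n=1$ and $p>0$, the exponent $2/(d+4)$ in Theorem 1 cannot be increased.*

**Proof.** (i) The network $b_\tau(\xi,\xi_0)=\sigma(\xi_1)-\sigma(\xi_1-\tau\xi_0)$ has cost $2+O(\tau^2)$. It is bounded by $\tau$ on $\mathbb S$, and $b_\tau(\mathbf a_\tau)-b_\tau(\mathbf a_0)=\tau$.

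Restrictions of scalar networks to the dataset form a finite-dimensional vector space. Expanding in a fixed basis gives a network $k_\tau$ of cost $O(\tau)$ that agrees with $b_\tau$ on the data. In particular, $\operatorname{Lip}(k_\tau)=O(\tau)$.

By Lemma 2, choose $f_\tau\in\mathcal H(M_f)$ agreeing with $f$ on the data and at $\mathbf a_0,\mathbf a_\tau$. For a unit vector $v$, the required interpolant is

$$\hat f=f_\tau+\frac{\eta\,(b_\tau-k_\tau)}{\operatorname{cost}(b_\tau)+\operatorname{cost}(k_\tau)}\,v. \tag{20}$$

(ii) Given $\mathbf z\in\mathbb S$, choose coordinates with $\mathbf z=(0,1)$. For $0<\rho\le1$, set

$$\beta_\rho(\xi,\xi_0)=\rho^2|\xi_0|\,\chi\big(2|\xi|/(\rho|\xi_0|)\big).$$

On $\mathbb S$, this smooth even function takes values in $[0,\rho^2]$ and equals $\rho^2$ at $\mathbf z$. It vanishes at points whose geodesic distance from both $\mathbf z$ and $-\mathbf z$ is at least $\rho$.

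Let $p_\rho=\mathcal T^{-1}\beta_\rho$ and $\Lambda=\operatorname{diag}(1,\dots,1,\rho)$. Then

$$\beta_\rho(\mathbf x)=\rho\beta_1(\Lambda\mathbf x)=\rho\int\sigma(\Lambda w\cdot\mathbf x)p_1(w)\,dw.$$

The change of variables $w\mapsto\Lambda w/|\Lambda w|$ gives

$$\|p_\rho\|_1\le\rho\|p_1\|_1,\qquad p_\rho(w)=|\Lambda^{-1}w|^{-d-2}\,p_1\!\left(\frac{\Lambda^{-1}w}{|\Lambda^{-1}w|}\right).$$

In particular, $\|p_\rho\|_\infty\le\|p_1\|_\infty$.

Take $\rho=c(\log m/m)^{1/d}$ with $c$ small. There are at least $c\rho^{-d}$ disjoint pairs of antipodal caps of radius $\rho$, and each pair is empty with probability at least $m^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, some pair is empty with probability tending to one.

Center $\beta_\rho$ on that pair and put $f'=f-\kappa\beta_\rho v$, where $|v|=1$. Then $f'=f$ on the data. Apply Lemma 2 to $f'$ at the data points, at $\mathbf z$, and at one point at distance $\rho$ from $\mathbf z$. This gives an exact interpolant of cost at most $M_{f'}$ with

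$$\|e\|_\infty\ge\kappa\rho^2,\qquad\operatorname{Lip}(e)\ge\kappa\rho.$$

The choice $\kappa=\eta/(\rho\|p_1\|_1)$ gives $M_{f'}\le M_f+\eta$ and proves the first claim.

If $n=1$ and $p>0$, take instead $v=1$ and $\kappa=\min p/\|p_1\|_\infty$. Then $p-\kappa p_\rho\ge0$. Since $\int p_\rho$ is a positive multiple of $\int\beta_\rho$, we have $M_{f'}=M_f-\kappa\int p_\rho\le M_f$. This proves the second claim.

(iii) Use the last choice of $f'$ with $\rho\to0$, and also match $f'$ on a sufficiently fine net. The resulting network belongs to $\mathcal H(M_f)$ and has $\|e\|_2\le C\rho^{2+d/2}$ and $\operatorname{Lip}(e)\ge c\rho$. $\square$

**Remark 4.** The coefficient $1/2$ is thus optimal for every target. Both orders in Equation (15) are optimal for every target when $\eta\ge h$, and for scalar targets with $p>0$ for all $0\le\eta\le1$. These lower bounds concern the worst fitted member of the class. They do not exclude a faster rate for the exact minimum-norm interpolant.

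## 4. RNN-Based MPC with Probabilistic Stability Analysis

### 4.1. The Modeling Error Constraint

We return to the target of Equation (3). At $x=0$, Equation (1) forces $F_{nn}(0,u)=G(0)u$. The matrix $G(0)$ is determined by $k$ additional evaluations of $F$, so we impose this identity by setting

$$F_{nn}(x,u)=\hat f(x,u,1)-\hat f(0,u,1)+G(0)u. \tag{21}$$

**Proposition 1.** *Let $0<\gamma\le1/2$.*

*(i) Suppose that $M_f\le M<M_f+2\gamma$ and Assumption 2 holds. For all sufficiently large $m$, with probability at least $1-\delta$, every member of $\mathcal H(M)$ that fits the data satisfies Equation (1) on all of $\Omega\times\mathcal U$. For $M=M_f$, it suffices that*

$$m\ge C\gamma^{-d}\log\frac1{\gamma\delta}. \tag{22}$$

*(ii) Suppose that $M>M_f+2\gamma$. For every finite dataset and every neighborhood of the origin, some exact interpolant in $\mathcal H(M)$ violates Equation (1) in that neighborhood.*

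**Proof.** On $\Omega\times\mathcal U$, Equation (21) gives

$$F_{nn}(x,u)-F(x,u)=e(x,u,1)-e(0,u,1).$$

The norm of this difference is at most $\operatorname{Lip}(e)|x|$, so Theorem 2 proves (i). Theorem 3(i), evaluated at $x=(\tau,0,\dots,0)$ and $u=0$, proves (ii). $\square$

### 4.2. Lyapunov-Based MPC

At time $t_j=j\Delta$, let $x_j=x(t_j)$. The controller optimizes any finite-horizon cost over piecewise constant inputs in $\mathcal U$, using the model of Equation (21). The first input $u_j$ is applied on $[t_j,t_{j+1})$ and must satisfy

$$|u_j|\le c_5|x_j|,\qquad\nabla\mathcal V(x_j)\cdot F_{nn}(x_j,u_j)\le-\tfrac34c_3|x_j|^2. \tag{23}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $m$ satisfy Equation (22) with $\gamma=\min\{1/2,\,c_3/(4c_4)\}$. There is $\Delta_0>0$, independent of the data, such that the following holds with probability at least $1-\delta$. For every $\hat f\in\mathcal H(M_f)$ that fits the data, every $0<\Delta\le\Delta_0$ and every $x_0\in\Omega$, the MPC is recursively feasible, the state stays in $\Omega$, and*

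$$\mathcal V(x(t))\le\left(1-\frac{c_3\Delta}{4c_2}\right)^{\lfloor t/\Delta\rfloor}\mathcal V(x_0)\qquad\text{for all }t\ge0.$$

**Proof.** Work on the event of Proposition 1(i). Replacing $F$ by $F_{nn}$ changes $\nabla\mathcal V(x)\cdot F(x,u)$ by at most $c_3|x|^2/4$. Hence $\Phi(x_j)$ is feasible whenever $x_j\in\Omega$, and every feasible input satisfies

$$\nabla\mathcal V(x_j)\cdot F(x_j,u_j)\le-\tfrac12c_3|x_j|^2.$$

Let $L$ denote constants depending only on the objects in Assumption 1. Since $|u_j|\le c_5|x_j|$, we have $|F(x_j,u_j)|\le L|x_j|$. For small $\Delta$, Gronwall's inequality gives $|x(t)-x_j|\le L\Delta|x_j|$ on $[t_j,t_{j+1}]$.

Both $\nabla\mathcal V$ and $F(\cdot,u_j)$ are locally Lipschitz and of size $O(|x_j|)$ along this arc. Therefore

$$\dot{\mathcal V}\le\left(-\tfrac12c_3+L\Delta\right)|x_j|^2\le-\frac{c_3}{4c_2}\mathcal V(x_j)$$

when $\Delta_0$ is small enough. Integration and induction on $j$ complete the proof. $\square$

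**Remark 5.** The sample size does not depend on $|x|$, and there is no residual neighborhood of the origin. A single event, determined by the training data, covers all initial states and all times. In the present setting, this supplies the whole-trajectory probability discussed in Remark 7 of [1].

## 5. Application to an Unstable Process Example

We show analytically that unused norm can destroy stability. Consider $\dot x=ax+u$ with $a>0$, $\Omega=[-1,1]$ and $\mathcal U=[-2a,2a]$. Assumption 1 holds with $\mathcal V=x^2/2$, $\Phi(x)=-2ax$, $c_3=a$ and $c_4=1$. For large $m$, Theorem 4 shows that, with high probability, the minimum-norm model gives exponential stability under every feasible choice of inputs.

Keep the same data, and raise the weight bound to $M_f+4a$. The class now contains the network of Equation (20) with $\eta=4a$ and $v=-1$, whose training error is zero. Theorem 2 gives $\operatorname{Lip}(f_\tau-f)\le Ch$. For small $h$ and then small $\tau$, it follows that

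$$F_{nn}(x,0)\le\big(-a+Ch+O(\tau)\big)x\le-\tfrac34ax,\qquad0\le x\le\tau.$$

Equation (23) therefore accepts $u=0$ throughout $(0,\tau]$. Under this feasible choice, every trajectory starting in that interval leaves it, so the origin is unstable. Yet the uniform error of the network is only $O(h^2)+O(\tau)$. Small training and testing errors do not rule out this failure.

## 6. Conclusions

For the one-step ReLU model, whether finite data can enforce a modeling error of at most $\gamma|x|$ is decided by the threshold $M=M_f+2\gamma$. Minimizing the weight norm removes the unused norm. It gives uniform Jacobian error $O(h)$, uniform value error $O(h^2)$, and exponential stability under sampled MPC.

The results concern the first RNN output, use a smooth extension of the process beyond its operating region, and have constants that depend on the target and the dimension. Whether norm minimization also controls the Jacobians of later RNN outputs remains open.
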